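# On the Dimension and the Precision of Linear Arrangements That Approximate Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Simon asked how many dimensions a linear arrangement needs if it only has to reproduce most of the signs of a given matrix. We study this question for the $2^n\times 2^n$ Hadamard matrix. An arrangement that reproduces 51% of its signs has dimension $2^{\Omega(n^{1/4})}$, unless its points need $2^{\Omega(n^{1/4})}$ bits per coordinate. The hyper-planes may be arbitrary. The same bound holds for arbitrary real points, unless the margin is doubly exponentially small, and a bound $2^{n^{\Omega(1)}}$ holds for every Boolean combination of $n^{1/9}$ such arrangements. The best earlier result of this kind becomes void at $\sqrt n$ bits of precision. As an application, we obtain average-case lower bounds for threshold circuits with unrestricted weights.

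## 1 Introduction

Many classification systems map their instances to a feature space and separate them there by a hyper-plane. A concept class, written as a sign matrix $M$, fits such a system in $d$ dimensions if there are vectors $u_x,v_y\in\mathbb R^d$ with $\operatorname{sign}\langle u_x,v_y\rangle=M(x,y)$. These vectors form a *linear arrangement*. The standard test case is the class of parity functions. Its matrix is the Hadamard matrix
$$H_n(x,y)=(-1)^{\langle x,y\rangle},\qquad x,y\in\{0,1\}^n,$$
of order $N=2^n$, and Forster [5] proved that it needs $\sqrt N$ dimensions.

A learner, however, is allowed to make mistakes. Forster and Simon [7] therefore introduced the rigidity $\widetilde{\mathcal R}_M(r)$. It counts the signs that must be changed to bring the rank down to $r$, when changes that preserve signs are free. They proved $\widetilde{\mathcal R}_{H_n}(r)\ge (N/r-\sqrt N)^2/4$ for $r\le\sqrt N$, and they listed approximate arrangements among their open problems. The bound was later raised to $\Omega(N^2/r)$ for $r$ up to a small multiple of $\sqrt N$ (see [1, 13]). At a constant error rate, both bounds certify only a constant dimension.

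We prove a bound $2^{\Omega(n^{1/4})}$ for every constant error rate below $1/2$. It involves one further parameter.

**Definition 1.** *A* quotient of rank $d$ *is an entrywise quotient $B=A/A'$ of two real matrices of rank at most $d$, where $A'$ has no zero entry. We say that $B$ has* at most $J$ scales *on a set of positions if its entries there are nonzero and $\lfloor\log_2|B(x,y)|\rfloor$ takes at most $J$ values there.*

Three comments may be helpful:

- Every linear arrangement gives a quotient, with $A'$ the all-ones matrix.
- An integer matrix with $p$-bit entries has at most $p+1$ scales on its support. An arrangement of unit vectors with margin $\gamma$ has at most $\log_2(4/\gamma)$ scales.
- The scales may lie arbitrarily far apart, and we shall count them only on correctly classified positions.

Our main result implies that a quotient of rank $d$ that has the signs of $H_n$ on 51% of the positions, with at most $J$ scales there, satisfies
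$$\log(2d)\cdot\log(2dJ)=\Omega(\sqrt n).\tag{1}$$

The closest earlier work is very recent. Using a geometric theory of tensors due to OpenAI [12], Cao, Qi and Wang [4] showed that a constant fraction of the *entries* of $H_n$ must be changed to reach rank $2^{\sqrt n}$. Wunderlich [15] passed from entries to signs for integer matrices with $p$-bit entries, and obtained essentially $p\log d=\Omega(\sqrt n)$. In (1), the number of bits enters only through its logarithm. For example, in dimension $n^{O(1)}$ the precision that is provably necessary rises from $\Omega(\sqrt n/\log n)$ bits to $2^{\Omega(\sqrt n/\log n)}$ bits. Without any assumption on the precision, Bindua et al. [3] proved a bound $\Omega(n)$ for a more demanding notion of approximation. In the other direction, dimension $2^{\tilde O(\sqrt n)}$ and $\tilde O(\sqrt n)$ bits suffice for any constant error rate [1, 15]. The answer is therefore $2^{n^{\Theta(1)}}$ throughout the range of precisions that we cover.

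We do not remove the parameter $J$ altogether. For real matrices with more than $2^{\sqrt n}$ scales, (1) says nothing, and that case remains open.

Section 2 states the results of [12] on which our proof depends. Section 3 presents the main theorem and its consequences for linear arrangements. Sections 4 and 5 develop two tools, and Section 6 proves the theorem. Section 7 treats threshold circuits, and Section 8 lists open problems.

## 2 Preliminaries

Logarithms are to base 2. We put $\Omega=\{0,1\}^n\times\{0,1\}^n$ and view $N\times N$ matrices as functions on $\Omega$. Probabilities refer to the uniform distribution. Products and powers of matrices are entrywise, except when the matrices are called operators. Rank is submultiplicative under entrywise products. The notation $X\in\gamma\mathbb Z$ refers to all entries of $X$.

A *placed tensor* is a complex tensor with one factor at each of finitely many points of the Euclidean plane, called *sites*. A *wire with $q$ labels* between two sites is the tensor $\sum_{i=1}^q e_i\otimes e_i$. In [12], each placed tensor $X$ is assigned a number $\mathcal P(X)$, which we call its *price*, with $\mathcal P(0)=-\infty$. We use only the next two theorems, which we quote from [15, Section 3].

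**Theorem 1 ([12]).**

1. *A wire with $q$ labels and length $L$ has price $L\log q$. The price of a tensor product is at most the sum of the prices.*
2. *Linear maps applied at the individual sites do not increase the price. Sites with a one-dimensional factor do not affect it.*
3. *If $X_1,\dots,X_a$ have the same format and the convex hull of their sites has semiperimeter $\Delta>0$, then $\mathcal P(\sum_i X_i)\le\max_i\mathcal P(X_i)+\Delta\log a$.*

An operator on $\mathbb C^{2^\ell}\otimes\mathbb C^{2^\ell}$ is *placed on a rectangle* by putting its two inputs at the upper corners and the corresponding outputs below them. Let $Y$ denote the swap operator, $Y(e_x\otimes e_y)=e_y\otimes e_x$.

**Theorem 2 ([12], Theorems 5.8 and 8.1).** *Let $b_1,b_2$ be positive integers, and let $Y=X+L+G$ with $X\in2^{-b_1}\mathbb Z$ and $G\in2^{b_2}\mathbb Z$. Assume that*
$$\theta:=\frac{b_2}{b_1+b_2}-\log\Big(1+3\frac{\|L\|_{\rm F}}{\|Y\|_{\rm F}}\Big)>0 .$$
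*Then, on a rectangle of height $3$ and width $0<w\le1$,*
$$\mathcal P(X)\ge 2\ell\sqrt{9+w^2}-7/\theta .$$

This is the inequality displayed in the proof of [15, Lemma 3.1], where it is applied with $b_1=b_2=6\ell$. As shown there, its two error terms vanish for the swap. Its entropy term is at most $4\log 3<7$.

We also need a standard consequence of Cramer's rule.

**Fact 1.** Let $U\subset\mathbb Z^d$ consist of vectors with coordinates in $[-2^p,2^p]$, and let $v\in\mathbb R^d$ be orthogonal to none of them. Then some $v'\in\mathbb R^d$ satisfies $\operatorname{sign}\langle u,v'\rangle=\operatorname{sign}\langle u,v\rangle$ and $1\le|\langle u,v'\rangle|\le d\cdot d!\cdot2^{p(d+1)}$ for all $u\in U$.

Indeed, one takes a basic solution of the feasible system $\operatorname{sign}(\langle u,v\rangle)\cdot\langle u,v'\rangle\ge1$, $u\in U$.

## 3 An Improved Lower Bound on the Rigidity

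The bound that we improve is the following.

**Theorem 3 ([15]).** *If an integer matrix of rank $d$, with nonzero entries of absolute value at most $U$, has the signs of $H_n$ on two thirds of the positions, then $\log(2+d)\log(2+U)=\Omega(\sqrt n)$.*

Our main theorem allows several matrices to be combined by an arbitrary Boolean function.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $B_1,\dots,B_t$ be quotients of rank $d$, let $F:\{-1,1\}^t\to\{-1,1\}$, and let $0<\delta\le1/2$. Suppose that, on a set $\Omega_0\subseteq\Omega$ of probability at least $1/2+\delta$, each $B_j$ has at most $J$ scales and*
$$F(\operatorname{sign}B_1,\dots,\operatorname{sign}B_t)=H_n .$$
*Then*
$$t^4\log(2d)\log(2dJ)\ \ge\ \delta^{C}\sqrt n .\tag{2}$$

Thus even an advantage $\delta=n^{-c}$, for a small constant $c>0$, forces $dJ\ge2^{n^{\Omega(1)}}$ when $t\le n^{1/9}$. Since $\delta\le1/2$, constant factors can be absorbed by enlarging $C$. We do so in the corollaries.

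**Corollary 1.** *Let $A$ have the signs of $H_n$ on a fraction $1/2+\delta$ of the positions, and let $p\ge1$. Assume one of the following:*

1. *$A$ has rank at most $d$ and integer entries in $[-2^p,2^p]$.*
2. *$A(x,y)=\langle u_x,v_y\rangle$, where the $u_x\in\mathbb Z^d$ have coordinates in $[-2^p,2^p]$ and the $v_y\in\mathbb R^d$ are arbitrary.*

*Then $\log(2d)\log(2dp)\ge\delta^C\sqrt n$.*

*Proof.* In the first case $J\le p+1$. In the second case, apply Fact 1 to each $v_y$ and the points that it classifies correctly. This gives $J=O(d(p+\log 2d))$. •

In the terminology of [7], for each fixed $\delta$ one must change $(1/2-\delta)N^2$ signs of $H_n$ to reach rank $2^{o(n^{1/4})}$, if the new entries are integers with $2^{o(n^{1/4})}$ bits. In terms of learning, no fixed set of $2^{o(n^{1/4})}$ features of that precision lets linear classifiers reach average accuracy 51% on parities. This concerns the zero-one loss and puts no restriction on the weights; compare [9].

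The next result concerns arbitrary real points.

**Corollary 2.** *Let $u_x,v_y\in\mathbb R^d$ and $0<\gamma\le1$. Suppose that, on a fraction $1/2+\delta$ of the positions,*
$$H_n(x,y)\langle u_x,v_y\rangle\ \ge\ \gamma\sum_{i=1}^d|u_{x,i}v_{y,i}|\ >\ 0 .$$
*Then $\log(2d)\log\big(2d\log(2/\gamma)\big)\ge\delta^C\sqrt n$. In particular, this holds for unit vectors that realize margin $\gamma$ on these positions.*

*Proof.* Let $\varepsilon$ be the smallest value of $\sum_i|u_{x,i}v_{y,i}|$ on these positions. Divide $\langle u_x,v_y\rangle$ by $\varepsilon+\sum_i|u_{x,i}v_{y,i}|$. This quotient has rank $d+1$, and its absolute values on these positions lie in $[\gamma/2,1]$. •

Quotients also cover constructions that use an infinitesimal parameter. Let $A(\varepsilon)$ have rank at most $d$ for all $\varepsilon$, and let its entries be nonzero polynomials of any degree. For small $\varepsilon>0$, its signs are those of the matrix of lowest-order coefficients. That matrix is the limit of $A(\varepsilon)^2/A(\varepsilon^2)$, a quotient of rank $d^2$. Hence only the scales of these coefficients matter in Theorem 4.

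The proof of Theorem 4 follows the overall plan of [15]. One passes to a large Kronecker power, turns signs into values modulo a power of two, and builds a swap of too small a price. In [15], the sign function is approximated by a single rational function, whose degree is proportional to the number of scales. We locate the scale by binary search instead. Three new steps make this possible:

- The modulus is lowered from $\Theta(n)$ to $\Theta(\sqrt n)$ bits per Kronecker factor (Theorem 5).
- Division is carried out exactly, at a cost independent of the size of the numbers (Lemma 4).
- Wrong branches of the search are kept bounded by modular reduction, so that approximate comparisons can suppress them (Section 6).

## 4 A Lower Bound Modulo a Small Power of Two

In Sections 4 to 6, $n\ge100$ is fixed and $k$ tends to infinity through the multiples of $4^n$. We put
$$\nu=\lceil\sqrt n\rceil,\qquad \ell=nk,\qquad b=\nu k,\qquad R=2^{75b}.$$
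Asymptotic notation refers to $k$. Hidden constants may depend on all data that do not vary with $k$, but they are uniform over the words, terms and guesses considered.

Elements of $\Omega$ are called *letters*. A *word* is a tuple $z=(z_1,\dots,z_k)$ of letters $z_i=(x_i,y_i)$. We identify it with the pair $(x,y)$ of $\ell$-bit strings, so that $H_\ell(z)=\prod_iH_n(z_i)$.

**Definition 2.** *A* term *with* open positions *$I\subseteq[k]$ is a function*
$$z\mapsto\phi\big(s_1(z_1)+\dots+s_k(z_k)\big).$$
*Here $\phi:\mathbb Z\to\mathbb R$ is arbitrary, the $s_i$ take nonnegative integer values of size $k^{O(1)}$, and $s_i(x_i,y_i)=s_i'(x_i)+s_i''(y_i)$ for $i\notin I$. An $(\alpha,\lambda)$*-sum *is a sum of at most $2^{\alpha k}$ terms, each with at most $\lambda k$ open positions.*

**Lemma 1.**

1. *The product of an $(\alpha,\lambda)$-sum and an $(\alpha',\lambda')$-sum is an $(\alpha+\alpha',\lambda+\lambda')$-sum.*
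2. *For each $\gamma>0$, an $(\alpha,\lambda)$-sum can be written as $Z'+Z''$, where both parts are $(\alpha,\lambda)$-sums, $Z'\in\gamma\mathbb Z$ and $|Z''|\le2^{\alpha k}\gamma$.*
3. *Consider $O(k)$ functions with values in a fixed finite set. Suppose that each depends on a single $x_i$, on a single $y_i$, or on a single $z_i$ with $i\in I$. Then every real multiple of their product is a term with open positions $I$.*

*Proof.* For the first claim, consider two terms with inner sums $s,\tilde s$, both smaller than $q=k^{O(1)}$. Their product is a function of $s+q\tilde s$.

For the second claim, split each outer function as $\phi=\gamma\lfloor\phi/\gamma\rfloor+(\phi-\gamma\lfloor\phi/\gamma\rfloor)$.

For the third claim, let $q=O(k)$ exceed the number of factors. Let a factor contribute $q^j$ to the inner sum when it takes the $j$-th value of the finite set. The inner sum then determines how often each value occurs, and hence the product. •

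We shall nest products only to a depth independent of $k$, so the inner sums stay polynomially bounded.

For a function $Z$ on words, let $\operatorname{diag}Z$ be the operator $e_x\otimes e_y\mapsto Z(x,y)\,e_x\otimes e_y$. The next lemma is a variant of a construction in [15, Section 5.2].

**Lemma 2.** *If $Z$ is an $(\alpha,\lambda)$-sum, then on a rectangle of height $1$ and width $w\le1$,*
$$\mathcal P(\operatorname{diag}Z)\le2\ell+\lambda\ell w^2+\alpha wk+2k+o(k).$$

*Proof.* On the range of its inner sum $s$, each outer function is a linear combination of $k^{O(1)}$ functions $s\mapsto\zeta^s$, with $\zeta$ a root of unity. Hence the terms with a given set $I$ of open positions add up to
$$Z_I=\sum_{j=1}^{q}g_j(z_I)\,u_j(x_{[k]\setminus I})\,v_j(y_{[k]\setminus I}),\qquad q\le2^{\alpha k+o(k)}.$$

We build $\operatorname{diag}Z_I$ from wires. The label $x_{[k]\setminus I}$ runs down the left side through its midpoint, and $y_{[k]\setminus I}$ does the same on the right. The labels $x_I$ and $y_I$ run from their upper corners through the center to their lower corners. The label $j$ runs from the left midpoint through the center to the right midpoint. At each of the three auxiliary sites, a linear functional forces the two copies of each label to agree and inserts the factor $u_j$, $g_j$ or $v_j$. By Theorem 1, the price is at most
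$$2n(k-|I|)+2n|I|\sqrt{1+w^2}+w\log q\ \le\ 2\ell+\lambda\ell w^2+\alpha wk+o(k).$$
Summing over the at most $2^k$ sets $I$ adds at most $(1+w)k\le2k$. •

The operator $\mathcal W=2^{-\ell/2}H_\ell$ has denominators of $\ell/2$ bits, which would be too many for us. We shorten them by using the *non*-rigidity of Hadamard matrices, discovered by Alman and Williams [1]. The formulation with commuting projections appears in [4, Section 1.3].

**Lemma 3.** *There is an operator $S\in2^{-12b}\mathbb Z$ with $\operatorname{rank}(\mathcal W-S)\le2\cdot2^{\ell-51k}$.*

*Proof.* The operator $\pi=(\mathrm I-H_2/2)/2$ is an orthogonal projection of rank 2 on $\mathbb R^4$, with entries in $\frac14\mathbb Z$. Let $\pi_i$ act as $\pi$ on the $i$-th of $\ell/2$ tensor factors, and let $T=\sum_i\pi_i$. Then $\mathcal W=\prod_i(\mathrm I-2\pi_i)=(-1)^T$. The eigenvalues of $T$ are binomially distributed with parameters $\ell/2$ and $1/2$.

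Put $a=\ell/4-3b$ and
$$P(\xi)=(-1)^a\sum_{j=0}^{6b}(-2)^j\binom{\xi-a}{j},\qquad S=P(T).$$
We have $P(\xi)=(-1)^\xi$ for all integers with $|\xi-\ell/4|\le3b$. By Hoeffding's inequality, the fraction of eigenvalues outside this range is at most $2e^{-36b^2/\ell}\le2e^{-36k}\le2\cdot2^{-51k}$.

The polynomial $P$ is integer-valued, so it is an integer combination of the $\binom\xi j$ with $j\le6b$. The operator $\binom Tj$ is the sum of all products of $j$ distinct $\pi_i$, and therefore lies in $4^{-j}\mathbb Z$. •

We write $\|\xi\|_R$ for the distance from $\xi$ to $R\mathbb Z$.

**Theorem 5.** *There is no sequence of $(\sqrt n/10,\,1/20)$-sums $Z$ such that $\|Z-H_\ell\|_R=o(1)$ uniformly outside a set of words of probability at most $2^{-51k}$.*

*Proof.* Suppose there is one. By Lemma 1(2) with $\gamma=2^{-b}$, we may assume $Z\in2^{-b}\mathbb Z$, because this changes $Z$ by only $o(1)$. Outside the exceptional set, write $Z=M+G_0$ with $G_0\in R\mathbb Z$ and $|M-H_\ell|=o(1)$. On the exceptional set, put $M=H_\ell$ and $G_0=0$. Then $M\in2^{-b}\mathbb Z$ everywhere.

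For an operator $V$ on $\mathbb R^{2^\ell}$ and a function $f$ on words, define the operator $\Gamma(V,f)=U_1U_2U_1$, where
$$U_1=(\mathrm I\otimes V)(\operatorname{diag}f)(\mathrm I\otimes V),\qquad U_2=(V\otimes\mathrm I)(\operatorname{diag}f)(V\otimes\mathrm I).$$
For $V=\mathcal W$ and $f=H_\ell$, the three factors permute the basis vectors by
$$(x,y)\mapsto(x,x\oplus y)\mapsto(y,x\oplus y)\mapsto(y,x).$$
Thus $\Gamma(\mathcal W,H_\ell)=Y$. We obtain $Y=X+L+G$ by setting
$$L=Y-\Gamma(\mathcal W,M),\qquad G=\Gamma(S,M)-\Gamma(S,M+G_0),\qquad X=\Gamma(\mathcal W,M)-G .$$
We estimate $\mathcal P(X)$ on the rectangle of height 3 and width $w=10/\sqrt n$. Note that $\ell w^2=100k$.

*Lower bound.* Since $\mathcal W$ is orthogonal, $L$ has spectral norm $o(1)$, and so $\|L\|_{\rm F}=o(\|Y\|_{\rm F})$. By telescoping, $G$ is a signed sum of three products. Each has one factor $\operatorname{diag}G_0$, two diagonal factors in $2^{-b}\mathbb Z$ and six copies of $S$. Hence $G\in2^{(75-2-72)b}\mathbb Z=2^b\mathbb Z$, and $X\in2^{-3\ell-3b}\mathbb Z$. Theorem 2 applies with $\theta=\nu/(3n+4\nu)-o(1)$ and gives
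$$\mathcal P(X)\ \ge\ 6\ell+\frac{2\ell w^2}{3+\sqrt{9+w^2}}-O(1)\ \ge\ 6\ell+32k-O(1).\tag{3}$$

*Upper bound.* Stack three rectangles of height 1. The copies of $S$ and the compositions are linear maps at single sites. Lemma 2 therefore yields
$$\mathcal P(\Gamma(S,Z))\le3(2\ell+5k+k+2k)+o(k)=6\ell+24k+o(k).$$
The remainder is
$$X-\Gamma(S,Z)=\big[\Gamma(\mathcal W,M)-\Gamma(S,M)\big]+\big[\Gamma(S,M+G_0)-\Gamma(S,Z)\big].$$
The first bracket telescopes into six products containing $\mathcal W-S$. The second telescopes into three products containing $\operatorname{diag}(M+G_0-Z)$. So the remainder has rank at most $15\cdot2^{2\ell-51k}\le2^{2\ell-50k}$.

An operator of this rank factors through a wire with $2^{2\ell-50k}$ labels. Put this wire on the middle third of the vertical axis of the rectangle, and join each of its ends to the two nearest corners. The price of the remainder is then at most
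$$2\ell-50k+4\ell\sqrt{1+w^2/4}\le6\ell .$$
By Theorem 1(3), $\mathcal P(X)\le6\ell+24k+o(k)$. This contradicts (3). •

## 5 Division on Balanced Words

Fix an integer $K\ge6$ and put $\kappa=Kk/4^n$. A word is *balanced* if no letter occurs in it more than $\kappa$ times. On balanced words, reciprocals turn out to be polynomials of low degree. We need this in a form in which the denominator depends on a label of the letter, and the labels are guessed.

**Lemma 4.** *Fix a finite set $V$, a map $\tau:\Omega\to V$, and matrices $D_v$ $(v\in V)$ of rank at most $r$ without zero entries. Let $P_1,\dots,P_k$ come from a fixed finite family of matrices, with $\operatorname{rank}P_i\le r$ for $i\notin I$. Then, for every $\mathbf v\in V^k$, some $(K\log(2r),\,|I|/k)$-sum equals*
$$\prod_{i=1}^k\frac{P_i(z_i)}{D_{v_i}(z_i)}$$
*on all balanced words with $\tau(z_i)=v_i$ for every $i$.*

*Proof.* Put $D(a)=D_{\tau(a)}(a)$ for $a\in\Omega$. Let $\Psi(\xi_1,\dots,\xi_k)$ be the coefficient of $T^{(K-1)k}$ in the formal power series
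$$\prod_{a\in\Omega}\big(1+D(a)T\big)^{\kappa}\cdot\prod_{i=1}^k(1+\xi_iT)^{-1}.$$
The polynomial $\Psi$ has total degree at most $(K-1)k$, and so has at most $2^{Kk}$ monomials.

Substitute $\xi_i=D(z_i)$ for a balanced word $z$. All denominators cancel, and the series becomes a polynomial in $T$ of degree exactly $4^n\kappa-k=(K-1)k$. Its leading coefficient is
$$\Psi\big(D(z_1),\dots,D(z_k)\big)=\frac{\prod_aD(a)^\kappa}{\prod_iD(z_i)} .$$
The required function is therefore
$$\prod_aD(a)^{-\kappa}\cdot\Psi\big(D_{v_1}(z_1),\dots,D_{v_k}(z_k)\big)\cdot\prod_iP_i(z_i).$$
Expand each $D_v$, and each $P_i$ with $i\notin I$, using fixed decompositions into at most $r$ matrices of rank one. This gives at most $2^{Kk}r^{Kk}$ products. Each is a term by Lemma 1(3). •

Let $\chi$ be the indicator function of the balanced words. The next lemma is due to Wunderlich [15, Lemma 4.1]. We include the argument because our parameters differ.

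**Lemma 5 ([15]).**

1. *Some $(1,1/40)$-sum $\tilde\chi$ satisfies $\Pr[\tilde\chi\ne\chi]=O\big((e/K)^{k/40}\big)$.*
2. *If $\xi:\Omega\to[-1,1]$ has mean $\mu\ge4e/K$, then $\mathbb E\big[\chi(z)\prod_i\xi(z_i)\big]=(1+o(1))\mu^k$.*

*Proof.* Let $\chi_I$ indicate that no letter occurs more than $\kappa$ times in $z_I$. Put $g_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\chi_{I'}$. Then $\chi=\sum_Ig_I$, $g_\emptyset=1$ and $|g_I|\le2^{|I|}$. The function $g_I$ depends only on the letter counts of $z_I$, so it is a term with open positions $I$.

Suppose that some letter occurs in $z_I$ at least once and at most $\kappa$ times. Toggling one of its positions pairs off the summands of $g_I$, so $g_I=0$. Hence, if $|I|=j\ge1$ and $g_I\ne0$, then $j>\kappa$ and $z_I$ uses at most a fraction $j/(Kk)$ of all letters. A union bound over the sets of letters gives
$$\sum_{|I|=j}\Pr[g_I\ne0]\le\binom kj2^{4^n}\Big(\frac j{Kk}\Big)^j\le2^{4^n}\Big(\frac eK\Big)^j .$$
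The first claim follows with $\tilde\chi=\sum_{|I|\le k/40}g_I$. For the second, the positions outside $I$ contribute the factor $\mu^{k-|I|}$ to $\mathbb E[g_I\prod_i\xi(z_i)]$. The relative error is thus at most $2^{4^n}\sum_{j>\kappa}(2e/(K\mu))^j=o(1)$. •

## 6 Searching for the Scale

We now prove Theorem 4. For $n<100$ it is trivial once $C\ge4$, so let $n\ge100$. Write $B_j=A_j/A_j'$.

**Parameters.** None of the following numbers depends on $k$:
$$c=\lceil2\log(1/\delta)\rceil+1,\qquad K=3\cdot2^{40(c+52)},\qquad q=\lceil\log(2t/\delta)\rceil,$$
$$\rho=\lceil\log 2d\rceil,\qquad m=\lceil\log2J\rceil,\qquad g=10^9Kt\rho,\qquad\omega=40000\,Ktg .$$
The search will have levels $h=2m-1,\dots,0$. For each level, put
$$\eta_h=2^{-h/8},\qquad\lambda_h=\frac{\eta_h}{500},\qquad g_h=\frac g{\eta_h^2},\qquad\sigma_h=\Big\lceil\frac{80000\,\nu\,\eta_h}{g}\Big\rceil .$$
We have $\sum_h\eta_h<12.5$, and so $\sum_h\lambda_h\le1/40$. Finally, let
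$$\alpha_0=K\big(1+2q(\omega+1)t\rho\big),\qquad\alpha_{h+1}=\alpha_h+5K\sigma_ht\rho,\qquad\alpha=\alpha_{2m}+c+1 .$$

Since $\sum_h\sigma_h\le2m+10^6\nu/g$, we get
$$\alpha\le\alpha_0+10Kt\rho m+c+1+\sqrt n/100 .$$
Moreover, $K$ is bounded by a fixed power of $1/\delta$, $q\le2t/\delta$, and $\omega=4\cdot10^{13}K^2t^2\rho$. Therefore
$$\alpha\le\delta^{-C'}t^4\log(2d)\log(2dJ)+\sqrt n/100$$
for an absolute constant $C'$. To prove (2), it suffices to show that $\alpha>\sqrt n/10$. We assume $\alpha\le\sqrt n/10$ and contradict Theorem 5.

**Step 1: The search trees.** Let $c_0$ be an integer, to be chosen shortly. The grid $c_0+2^m\omega\mathbb Z$ divides the real line into cells, which we take to be closed on the left. For each $j$, the values of $\log|B_j|$ on $\Omega_0$ lie in at most $J\le2^m$ cells. So $m$ comparisons with grid points identify the cell, and $m$ bisections then reduce it to an interval of length $\omega$.

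After padding the list of cells, this gives a complete binary search tree of depth $2m$ for each $j$. A comparison at *level $h$* leads from height $h+1$ to height $h$. Its threshold lies in
$$\Lambda_h=c_0+2^{\min(h,m)}\omega\mathbb Z .$$
We run the $t$ searches on every letter $a\in\Omega$, with $\log0=-\infty$. A *label of height $h$* is a $t$-tuple of nodes of height $h$, one from each tree. Let $\tau_h(a)$ be the label reached by $a$. There is only one label of height $2m$, and each label of positive height has $2^t$ children.

Call $a$ *critical at level $h$* if some $\log|B_j(a)|$ has distance less than $g_h$ from $\Lambda_h$. Let $\beta_h$ be the fraction of such letters. If $c_0$ is uniform in $\{1,\dots,2^m\omega\}$, then $\min(h,m)\ge h/2$ gives
$$\mathbb E\,\beta_h\le\frac{3tg_h}{2^{h/2}\omega}=\frac{3tg\eta_h^2}{\omega},\qquad\text{hence}\qquad\mathbb E\sum_h\frac{\beta_h}{\eta_h}\le\frac1{1000K}.$$
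Fix $c_0$ so that $\beta_h\le\eta_h/(1000K)$ for all $h$. A balanced word then has at most $K\beta_hk\le\lambda_hk/2$ positions that are critical at level $h$.

**Step 2: The leaves.** On a short interval of scales we use the classical rational approximation of the sign function [11]. Let $\Phi(\xi)=\prod_{i=0}^{\omega}(\xi+2^i)^{2q}$. For $1\le\xi\le2^\omega$, all ratios $|\xi-2^i|/(\xi+2^i)$ are at most 1 and one of them is at most $1/3$. So $\Phi(-\xi)\le9^{-q}\Phi(\xi)$.

Let $v$ be a label of height 0 whose intervals have left endpoints $c_1,\dots,c_t$. With $\xi_j=2^{-c_j}B_j$, put
$$f_v=\sum_{\epsilon\in\{-1,1\}^t}F(\epsilon)\prod_{j=1}^t\frac{\Phi(\epsilon_j\xi_j)}{\Phi(\xi_j)+\Phi(-\xi_j)},\qquad f(a)=f_{\tau_0(a)}(a).$$
The denominators are positive and $|f|\le1$. On $\Omega_0$ we have $H_nf\ge1-2t\,9^{-q}\ge1-\delta$. It follows that
$$\mathbb E[H_nf]\ge(1/2+\delta)(1-\delta)-(1/2-\delta)\ge\delta .$$

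After clearing the $A_j'$, both the numerator and the denominator of $f_v$ are homogeneous of degree $2q(\omega+1)$ in each pair $(A_j,A_j')$. Their ranks are thus at most $2^{2q(\omega+1)t\rho}$.

**Step 3: Selecting a branch.** A *guess of height $h$* is a $k$-tuple $\mathbf v$ of labels of height $h$. A word *fits* $\mathbf v$ if it is balanced and $\tau_h(z_i)=v_i$ for all $i$. A guess of positive height has $2^{tk}$ children. A word that fits it fits exactly one of them.

*Claim 1. Let $\mathbf v$ be a guess of height $h+1$ and $\mathbf u$ a child of $\mathbf v$. There is a $(1+K+2K\sigma_ht\rho,\ \lambda_h)$-sum $M_{\mathbf u}$ such that, for all words $z$ that fit $\mathbf v$,*
$$\big|M_{\mathbf u}(z)-\mathbf 1[z\text{ fits }\mathbf u]\big|\le2^{-79b}.$$

To see this, consider a label $v$ of height $h+1$ with thresholds $c_1,\dots,c_t$. Let
$$D_v=\prod_{j=1}^t\Big(A_j^{2\sigma_h}+(2^{c_j}A_j')^{2\sigma_h}\Big).$$
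For a child $u$ of $v$, form $P_u$ by keeping one summand of each factor. We keep the first if $u$ corresponds to the outcome $\log|B_j|\ge c_j$, and the second otherwise. Both $D_v$ and $P_u$ have rank at most $2^{2\sigma_ht\rho}$, and $D_v>0$.

Put $E_u=\mathbf 1[\tau_h=u]-P_u/D_v$. Then $|E_u|\le1$ everywhere. If $\tau_{h+1}(a)=v$ and $a$ is not critical at level $h$, each of the $t$ factors of $P_u(a)/D_v(a)$ is within $2^{-2\sigma_hg_h}$ of the indicator of the corresponding outcome. Since $g_h\ge t$, we get $|E_u(a)|\le2^{-\sigma_hg_h}$ for such letters.

Now expand
$$\prod_i\mathbf 1[\tau_h(z_i)=u_i]=\sum_{I\subseteq[k]}\ \prod_{i\in I}E_{u_i}(z_i)\prod_{i\notin I}\frac{P_{u_i}(z_i)}{D_{v_i}(z_i)} .$$
Let $z$ fit $\mathbf v$. By Step 1, every set $I$ with $|I|>\lambda_hk$ contains at least $\lambda_hk/2$ non-critical positions. The total contribution of these sets is therefore at most
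$$2^k\cdot2^{-\sigma_hg_h\lambda_hk/2}\le2^{k-80b}\le2^{-79b}$$
in absolute value. To each remaining summand, apply Lemma 4 with $\tau=\tau_{h+1}$, using the numerator $E_{u_i}D_{v_i}$ at the positions $i\in I$. Let $M_{\mathbf u}$ be the sum of the results. This proves Claim 1.

**Step 4: From the leaves to the root.** On words that do not fit a guess, Lemma 4 gives no control over the values. We tame these values by reducing every term modulo $R$ after each level. Reducing large coefficients separately is an idea familiar from threshold circuits [8].

*Claim 2. Let $\gamma$ be a real number, which may depend on $k$. For every guess $\mathbf v$ of height $h$, there is an $(\alpha_h,\ \lambda_0+\dots+\lambda_{h-1})$-sum $Z_{\mathbf v}$ such that, for all words $z$ that fit $\mathbf v$,*
$$\Big\|Z_{\mathbf v}(z)-\gamma\prod_if(z_i)\Big\|_R\le h\,2^{-2b}.$$

For $h=0$ this follows from Step 2 and Lemma 4.

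Let $\mathbf v$ have height $h+1$. By induction we have a sum $Z_{\mathbf u}$ for each child $\mathbf u$. By Lemma 1(2), we may change it by multiples of $R$ so that $|Z_{\mathbf u}|\le2^{\alpha k}R$ on *all* words. Define
$$Z_{\mathbf v}=\sum_{\mathbf u}M_{\mathbf u}Z_{\mathbf u}.$$
This has the required parameters, by Lemma 1(1) and the inequality $t+1+K+2K\sigma_ht\rho\le5K\sigma_ht\rho$.

Suppose $z$ fits $\mathbf v$, and let $\mathbf u^*$ be the child that it fits. By Claim 1 and $t\le\alpha\le\nu$,
$$|Z_{\mathbf v}(z)-Z_{\mathbf u^*}(z)|\le2^{tk}\cdot2^{-79b}\cdot2^{\alpha k}\cdot2^{75b}\le2^{-2b}.$$
This proves Claim 2.

**Step 5: From correlation to approximation.** Let $W(z)=\chi(z)\prod_if(z_i)$ and $\mu_k=\mathbb E[H_\ell W]$. By Step 2 and Lemma 5(2), $\mu_k\ge\delta^k/2$ for large $k$. Put $T=2^{ck}$ and $\gamma=1/(T\mu_k)$.

Every balanced word fits the unique guess $\mathbf v$ of height $2m$. The function $Z^*=\tilde\chi\,Z_{\mathbf v}$ is an $(\alpha_{2m}+1,\ 1/20)$-sum, and
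$$\|Z^*-\gamma W\|_R\le2m\,2^{-2b}\tag{4}$$
wherever $\tilde\chi=\chi$. By Lemma 5(1) and the choice of $K$, inequality (4) fails with probability $O(2^{-(c+52)k})$.

As in [1, 15], we average over signed translates. For $x',y'\in\{0,1\}^\ell$, the translate of a function $W$ is
$$W^{x',y'}(x,y)=H_\ell(x',y)\,H_\ell(x,y')\,H_\ell(x',y')\,W(x\oplus x',y\oplus y').$$
The sign factor is a term without open positions, so translation preserves the parameters of a sum. For fixed $(x,y)$ and uniform $(x',y')$, the mean of $W^{x',y'}(x,y)$ is $\mu_kH_\ell(x,y)$.

Choose $T$ independent pairs $(x',y')$. By Hoeffding's inequality, the sum of the corresponding translates of $\gamma W$ differs from $H_\ell$ at a given word by more than $1/k$ with probability at most
$$2\exp\Big(-\frac{T\mu_k^2}{2k^2}\Big)\le2\exp\Big(-\frac{2^k}{8k^2}\Big).$$
There are only $4^{nk}$ words, so for large $k$ some choice works for all of them.

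Let $Z$ be the sum of the same translates of $Z^*$. It is an $(\alpha,1/20)$-sum. By (4) and $T\le2^b$,
$$\|Z-H_\ell\|_R\le1/k+2m\,2^{-b}=o(1)$$
outside a set of probability $O(2^{-52k})$. Since $\alpha\le\sqrt n/10$, this contradicts Theorem 5. Theorem 4 is proved. •

## 7 Threshold Circuits

Forster et al. [6] proved that $H_n$ needs depth-two threshold circuits of exponential size if the weights in the hidden layer are polynomially bounded. Forster and Simon [7] extended this to circuits that err on an exponentially small fraction of the inputs. For unrestricted weights in both layers, the published bounds that we know of are polynomial; see for example [10]. The exponential bounds in [14] concern top gates of other kinds. Theorem 4 allows unrestricted weights, an error rate close to $1/2$, and additional layers.

A circuit *of type $(s,h)$* has at most $s$ gates. Its $2n$ inputs feed a layer of threshold gates, which is followed by $h$ layers of AND and OR gates and by one threshold gate at the top. Fan-ins and real weights are arbitrary. The case $h=0$ is that of depth-two threshold circuits.

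**Corollary 3.** *For each $h$ there is a constant $C_h$ with the following property. If some Boolean function of $t$ circuits of type $(s,h)$ agrees with $H_n$ on a fraction $1/2+\delta$ of the inputs, then*
$$t^4\log^{4h+2}(2st/\delta)\ge\delta^{C_h}\sqrt n .$$

*Proof.* Let $\varepsilon=\delta/(4st)$ and $L=\log(2st/\delta)$. Let $r$ be a power of two in $[1/\varepsilon,2/\varepsilon)$.

A bottom gate has the form $\mathbf 1[a(x)\ge a'(y)]$. Sort its rows by $a(x)$, split them into $\min(r,N)$ consecutive blocks of equal size, and replace each row by the first row of its block. In each column at most one block changes. The result has rank at most $r$ and differs from the gate on at most a fraction $\varepsilon$ of the inputs.

Aspnes et al. [2] proved that, under any input distribution, an AND/OR circuit of size $s$ and depth $h$ agrees with a real polynomial of degree $O((\log(s/\varepsilon)\log 2s)^h)$ with probability at least $1-\varepsilon$. Apply this to each input of a top gate, viewed as a function of the bottom gates. By Fact 1, we may choose the top weights so that the weighted sum, including the constant term, is nonzero and has $O(s\log2s)$ scales on Boolean inputs.

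Substitute the approximations into these $t$ sums. We obtain matrices of rank $2^{O(L^{2h+1})}$. They equal the true sums outside a set of probability at most $2st\varepsilon=\delta/2$. Theorem 4, with advantage $\delta/2$, completes the proof. •

In particular, agreement with $H_n$ on 51% of the inputs requires size $2^{\Omega(n^{1/4})}$ for threshold circuits of depth two. For threshold circuits of depth three with top fan-in at most $n^{1/9}$, it requires size $2^{\Omega(n^{1/36})}$.

## 8 Open Problems

The main question left open is whether $J$ can be dropped from Theorem 4. This would bound $\widetilde{\mathcal R}_{H_n}$ for all real matrices and answer a question of [15] in full. Our search pays for each of its $O(\log J)$ levels, whereas a real matrix of rank one can already have $N^2$ scales. It would suffice to show that every $d$-dimensional arrangement agrees in sign, on 99% of the positions, with a quotient whose rank and number of scales are quasi-polynomial in $d$.

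A second problem is the gap between the exponent $1/4$ in our lower bound and the exponent $1/2$ in the known upper bounds. Finally, our method says nothing about ranks $r=N^{\Omega(1)}$. There, one would like to improve the bound $\Omega(N^2/r)$ by a polynomial factor.

## References

1. J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proceedings of the 49th Symposium on Theory of Computing*, 2017. arXiv:1611.05558.
2. J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14:135–148, 1994.
3. R. Bindua, H. Hatami, H. Karimi, and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
4. Y. Cao, H. Qi, and H. Wang. Separating $\mathsf{PH}^{\rm cc}$ from $\mathsf{PSPACE}^{\rm cc}$ via Walsh–Hadamard rigidity. arXiv:2612.21418, 2026.
5. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.
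6. J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *Proceedings of FSTTCS*, pages 171–182, 2001.
7. J. Forster and H. U. Simon. On the smallest possible dimension and the largest possible margin of linear arrangements representing given concept classes. In *Proceedings of the 13th Conference on Algorithmic Learning Theory*, 2002.
8. M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.
9. P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proceedings of the 33rd Conference on Learning Theory*, 2020.
10. D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proceedings of the 48th Symposium on Theory of Computing*, 2016.
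11. D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.
12. OpenAI. Preprint on Euclidean spectral points of tensors, 2026. This is reference [Ope26a] of [15], and it is quoted here from [15, Section 3].
13. A. A. Razborov and A. A. Sherstov. The sign-rank of $\mathsf{AC}^0$. *SIAM Journal on Computing*, 39:1833–1855, 2010.
14. T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.
15. H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.
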